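\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{de}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\cyl}{\mathrm{cyl}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1}:\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Radial Correlation Problems:\\ Cylinders Are Extremal up to a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The correlation constant of a probability measure $\mu$ on $\R^n$ is the best $c$ such that $\mu(K\cap L)\ge c\,\mu(K)\mu(L)$ for all symmetric convex bodies $K,L$. For every radial probability measure, we determine this constant up to a factor $Cn^{9/2}$, both by testing on pairs of complementary round cylinders and by an explicit integral of the law of the radius. We then consider densities proportional to $e^{-n\phi(|x|^2)/2}$, where $\phi$ is fixed and smooth and $\log|x|$ is unimodal. Here the answer depends on a three-point inequality for $\phi$. If it fails, the constant is exponentially small, with an explicit rate. If it holds in a strict form, the constant is exponentially close to $1$. It is exactly $1$ for large $n$ under an additional concavity and regularity assumption on the tail. Finally, the exact reduction to cylinders, which holds in the plane, fails in every dimension $n\ge3$.
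\end{abstract}

\section{Introduction}

Let $n\ge2$, and let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$ in $\R^n$, with $\sigma_0=\delta_0$. A \emph{radial probability measure} is a mixture $\mu=\int\sigma_r\,d\nu(r)$. We do not require a density. A \emph{symmetric convex set} will be closed, with non-empty interior, and possibly unbounded. We write $\cor(\mu)$ for the largest $c$ such that
\begin{equation}\label{eq:cor}
\mu(K\cap L)\ge c\,\mu(K)\mu(L)
\end{equation}
for all such sets. Testing on bounded sets gives the same number. One always has $\cor(\mu)\le1$, and $\mu$ has the \emph{correlation property} when $\cor(\mu)=1$. The following problem was put forward by Memarian \cite{mem}.

\medskip\noindent\emph{Question}: Which radial probability measures have the correlation property?
\medskip

The Gaussian case goes back to \cite{dasgupta}. It was settled by Pitt \cite{pitt} in the plane and by Royen \cite{royen} in general: every centred Gaussian measure has the correlation property. By Chebyshev's association inequality, so does every scale mixture of standard Gaussian measures. Eskenazis, Nayar and Tkocz \cite{ent} used mixtures to treat the symmetric stable laws, including the Cauchy measure studied in \cite{memc}. Earlier non-Gaussian examples were constructed by Lewis and Pritchard \cite{lp}. The recent extensions of Royen's theorem in \cite{mnt,courtade} concern Gaussian measures.

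For general radial measures the question has been answered in the plane. Figalli, Maggi and Pratelli \cite{fmp} showed that there it suffices to test (\ref{eq:cor}) on orthogonal strips. This covers the planar densities which are log-convex functions of $|x|^2$. Memarian proposed a planar test for $n\ge4$, involving strips and the weight $|y|^{n-2}$, and conjectured that it characterises the correlation property.

Our test sets are the pairs of \emph{complementary cylinders}
\[
\{|x'|\le a\},\quad\{|x''|\le b\},\qquad x=(x',x'')\in\R^j\times\R^{n-j},
\]
where $1\le j\le n-1$ and $0<a,b\le\infty$. Let $\cyl(\mu)$ be the best constant in (\ref{eq:cor}) for these pairs. For each $j$ this is a problem about orthogonal strips in the plane, with the weight $|x|^{j-1}|y|^{n-j-1}$.

Write $B_r$ for the closed centred ball of radius $r$. For $0<r_1\le r_2$ put
\[
\Theta(r_0;r_1,r_2)=\frac{r_0\sqrt{r_1^2+r_2^2-r_0^2}}{r_1r_2}\ \text{ if }0<r_0\le r_1,
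\qquad \Theta(r_0;r_1,r_2)=1\ \text{ if }r_0\ge r_1,
\]
and define
\[
\Lambda(\mu)=\sup_{r_0>0}\ \frac1{\mu(B_{r_0})}\iint_{r_0<r_1\le r_2}\frac{r_1}{r_2}\,\Theta(r_0;r_1,r_2)^n\,d\nu(r_1)\,d\nu(r_2)\ \in[0,\infty].
\]
Our main theorem makes no assumption on the law of the radius.

\begin{theo}\label{main}
There is a universal constant $C$ such that, for every $n\ge2$ and every radial probability measure $\mu$ on $\R^n$,
\[
\frac{1+\Lambda(\mu)}{Cn^2}\le\frac1{\cyl(\mu)}\le\frac1{\cor(\mu)}\le Cn^{5/2}\big(1+\Lambda(\mu)\big).
\]
In particular, $\cor(\mu)\le\cyl(\mu)\le C^2n^{9/2}\cor(\mu)$.
\end{theo}

For smooth densities in high dimension we can go further and reach the constant $1$.

\begin{de}[Potentials]
A \emph{potential} is a function $\phi$, continuous on $[0,\infty)$ and smooth on $(0,\infty)$, such that $I(q)=\phi(q)-\log q$ is strictly decreasing on $(0,1]$, strictly increasing on $[1,\infty)$, and satisfies $I(1)=0$ and $\liminf_{q\to\infty}I(q)/\log q>0$. We denote by $\mu_n$ the probability measure on $\R^n$ with density proportional to $e^{-n\phi(|x|^2)/2}$.
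\end{de}

Thus $\log|x|$ is unimodal under $\mu_n$, and the scale is chosen so that the typical radius is $1$. For $0\le q_0\le q_1\le q_2\le1$ with $q_2>0$, set
\[
D(q_0,q_1,q_2)=\phi(q_1)+\phi(q_2)-\phi(q_0)-\log(q_1+q_2-q_0).
\]
The \emph{three-point inequality} is $D\ge0$. Taking $q_2=1$ and $q_0\to q_1$ shows that it forces $\phi'\ge1$ on $(0,1]$. By its strict form we mean
\begin{equation}\tag{S}
D>0\text{ whenever }q_2<1,\quad\text{and}\quad\phi'(q)\ge1+\eta(1-q)\text{ on }(0,1]\text{ for some }\eta>0.
\end{equation}
We also use a concavity and regularity condition on the tail:
\begin{equation}\tag{R}
\sup_{q\ge1}q^2\phi''(q)<0,\qquad\sup_{q\ge1}\left|\frac{q^i\phi^{(i+2)}(q)}{\phi''(q)}\right|<\infty\quad\text{for all }i\ge1.
\end{equation}

\begin{theo}\label{three}
Let $\phi$ be a potential.
\begin{enumerate}
\item $\lim_{n\to\infty}\frac2n\log\cor(\mu_n)=\inf D$. In particular, $\cor(\mu_n)$ is exponentially small if the three-point inequality fails.
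\item If $\phi$ satisfies {\rm(S)}, then $\cor(\mu_n)\ge1-e^{-cn}$ for some $c>0$ and all large $n$.
\item If $\phi$ satisfies {\rm(S)} and {\rm(R)}, then $\mu_n$ has the correlation property for all large $n$.
\end{enumerate}
\end{theo}

Condition (S) does not require $\phi$ to be concave. Part 3 therefore applies to densities which are not log-convex in $|x|^2$, and so are not Gaussian mixtures.

The last theorem shows that Theorem \ref{main} must involve some loss, and that the single weight $|y|^{n-2}$ is not enough.

\begin{theo}\label{counter}
\begin{enumerate}
\item For every $n\ge3$ there is a radial probability measure on $\R^n$ with $\cyl(\mu)=1$ and $\cor(\mu)<1$.
\item For every $n\ge4$ there is a radial probability measure on $\R^n$, with a continuous density $g(r)$ and with $\cor(\mu)<1$, such that the planar probability measure $\bar\mu\propto|y|^{n-2}g(r)\,dx\,dy$ satisfies $\bar\mu(S_1\cap S_2)\ge\bar\mu(S_1)\bar\mu(S_2)$ for every strip $S_1=\{|y|<b\}$ and every symmetric strip $S_2$.
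\end{enumerate}
\end{theo}

The strip condition in part 2 is the hypothesis of \cite[Theorem 1]{mem}, in the form in which it is verified there for the Gaussian measure. In that form, both the theorem and the conjectured characterisation are therefore false.

Section 2 describes the ideas. Section 3 proves an inequality between spherical sections, and Section 4 deduces Theorem \ref{main} from it. Theorem \ref{three} is proved in Sections 5 and 6, and Theorem \ref{counter} in Section 7. Section 8 gives examples and says what remains open.

\section{Idea of the Proofs}

Suppose that $K$ collects its mass at radius $r_1$ and $L$ at radius $r_2\ge r_1$. We apply Royen's theorem at a variance which depends on $K\cap L$ and on the two radii, but not on $\mu$. Up to a polynomial factor, this bounds $\sigma_{r_1}(K)\sigma_{r_2}(L)$ by an average of $\Theta(r_0;r_1,r_2)^n$, where $r_0$ is the radius of $K\cap L$ in a random direction.

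Complementary cylinders whose intersection is inscribed in $B_{r_0}$ reach the same quantity $\Theta^n$, provided that $j$ is chosen well. Both estimates hold for each pair of radii, so they can be integrated against any $\nu$.

To reach the constant $1$, we approximate $\mu_n$, with relative error $O(n^{-2})$, by the sum of a Gaussian mixture and a measure carried by a smaller ball. The spread of the mixture gives a margin of order $1/n$, which absorbs the error. The three-point inequality takes over when both sets give appreciable weight to the smaller ball.

\subsection{Condensed Scheme of Proof}
\begin{itemize}
\item Lemma \ref{sphere} is the upper bound for arbitrary symmetric convex sets.
\item Lemma \ref{cylinder} is the matching lower bound for cylinders.
\item Lemmas \ref{inner}, \ref{split} and \ref{margin} provide the estimate on the smaller ball, the approximation and the margin.
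\end{itemize}

\section{An Inequality between Spherical Sections}

We write $|A|$ for volume and $\kappa_n=|B_1|$. For a symmetric convex set $K$, the function $r\mapsto\sigma_r(K)$ is non-increasing. Hence, for $r>0$ and every radial probability measure $\mu$,
\begin{equation}\label{eq:mono}
\sigma_r(K)\le\beta_r(K):=\frac{|K\cap B_r|}{|B_r|},\qquad\mu(K)\,\mu(B_r)\le\mu(K\cap B_r).
\end{equation}

Fix symmetric convex sets $K,L$. Let $\xi=\sup\{r:r\theta\in K\cap L\}\in(0,\infty]$, where $\theta$ has law $\sigma_1$. Then $\sigma_r(K\cap L)=\mathbb P(\xi\ge r)$. With $B_\infty=\R^n$, this gives
\begin{equation}\label{eq:xi}
\mu(K\cap L)=\E\,\mu(B_\xi).
\end{equation}

\begin{lem}\label{ball}
For $0<r_1\le r_2$ we have $\beta_{r_1}(K)\beta_{r_2}(L)\le17n^2\,\E\,\Theta(\xi;r_1,r_2)^n$.
\end{lem}

\pf{Lemma \ref{ball}}
Put $M=K\cap L\cap B_{r_1}$, $R=r_1^2+r_2^2$ and
\[
F(t)=\big|\{(x,y)\in M\times\R^n:|x|^2+|y|^2\le t\}\big|=\kappa_n\int_M(t-|x|^2)_+^{n/2}\,dx.
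\]
By the Brunn--Minkowski inequality, $F$ is log-concave. The function $F(t)/t^{n/2}$ is non-decreasing, and $F(t)/t^n$ is non-increasing because $M\times\R^n$ is star-shaped. So $s=F'(R)/F(R)$ satisfies $n/2\le sR\le n$.

Log-concavity gives $F(t)e^{-st}\le F(R)e^{-sR}$ for all $t$. Since $\log v\le(v-1)/4$ for $v\ge11$, we also have $F(t)\le F(R)(t/R)^n\le F(R)e^{s(t-R)/2}$ for $t\ge11R$. Therefore
\[
\int_Me^{-s|x|^2}dx\int_{\R^n}e^{-s|y|^2}dy=\int_0^\infty sF(t)e^{-st}dt\le(11n+2)F(R)e^{-sR}.
\]
By Royen's theorem for $K\cap B_{r_1}$ and $L$, the left-hand side is at least
\[
\int_{K\cap B_{r_1}}e^{-s|x|^2}dx\int_Le^{-s|y|^2}dy\ge e^{-sR}\,|K\cap B_{r_1}|\,|L\cap B_{r_2}|.
\]
Thus $|K\cap B_{r_1}|\,|L\cap B_{r_2}|\le12nF(R)$.

In polar coordinates, with $r_0=\min(\xi,r_1)$,
\[
F(R)=n\kappa_n^2\,\E\int_0^{r_0}v^{n-1}(R-v^2)^{n/2}dv.
\]
As $r_0^2\le R/2$, the function $v\sqrt{R-v^2}$ increases on $[0,r_0]$, and $R-v^2\le2(R-r_0^2)$. The last integral is therefore at most $\sqrt2\,r_0^n(R-r_0^2)^{n/2}$. Divide by $\kappa_n^2r_1^nr_2^n$ and use $12\sqrt2<17$.
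\done

A further factor $r_1/r_2$ is needed when the two radii are far apart.

\begin{lem}\label{sphere}
For $0<r_1\le r_2$,
\[
\sigma_{r_1}(K)\sigma_{r_2}(L)\le\sigma_{r_1}(K\cap L)+50n^{5/2}\,\frac{r_1}{r_2}\,\E\,\Theta(\xi;r_1,r_2)^n.
\]
For $r_1=0$ the inequality holds without the last term.
\end{lem}

\pf{Lemma \ref{sphere}}
If $L\supset B_{r_1}$, the first term suffices. If $r_2\le\sqrt n\,r_1$, the claim follows from Lemma \ref{ball} and (\ref{eq:mono}). We may therefore assume that $r_2>r:=\sqrt n\,r_1$ and that $L\subset\{|\langle x,e\rangle|\le r_1\}$ for a unit vector $e$.

For $y\in e^\perp$, let $\psi(y)$ be the length of $L\cap(y+\R e)$. This function is even and concave on the projection of $L$, so it is non-increasing along rays. With $t=\sqrt{n-1}\,r_1$,
\[
|L\cap B_{r_2}|\le\int_{|y|\le r_2}\psi\le\Big(\frac{r_2}t\Big)^{n-1}\int_{|y|\le t}\psi\le\Big(\frac{r_2}t\Big)^{n-1}|L\cap B_r|.
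\]
Since $(r/t)^{n-1}\le\exp(1/2)$, this gives $\beta_{r_2}(L)\le\exp(1/2)\,(r/r_2)\beta_r(L)$. Moreover, for $r_0\le r_1$,
\[
\Theta(r_0;r_1,r)^n\le\Big(1+\frac1n\Big)^{n/2}\Big(\frac{r_0}{r_1}\Big)^n\le\exp(1/2)\,\Theta(r_0;r_1,r_2)^n.
\]
Apply Lemma \ref{ball} with the radii $r_1,r$, and note that $17\exp(1)<50$.
\done

\section{Proof of Theorem \ref{main}}

In this section $c,C$ denote positive universal constants. Consider the cylinders
\[
A_{j,r_0}=\Big\{|x'|^2\le\frac jn\,r_0^2\Big\},\qquad A'_{j,r_0}=\Big\{|x''|^2\le\frac{n-j}n\,r_0^2\Big\}.
\]
Their intersection lies in $B_{r_0}$.

\begin{lem}\label{cylinder}
For $r_0>0$ and $0<r_1\le r_2$ there is $j\in\{1,\dots,n-1\}$ such that
\[
\sigma_{r_1}(A_{j,r_0})\,\sigma_{r_2}(A'_{j,r_0})\ge\frac cn\,\frac{r_1}{r_2}\,\Theta(r_0;r_1,r_2)^n.
\]
\end{lem}

\pf{Lemma \ref{cylinder}}
The left-hand side is non-decreasing in $r_0$, so we may assume $r_0\le r_1$. Put $k=n-j$. Under $\sigma_1$ the variable $|x'|^2$ has the beta law with parameters $j/2,k/2$. The derivative of $v^{j/2}(1-v)^{k/2}$ is at most $\frac j2v^{j/2-1}(1-v)^{k/2-1}$. Together with Stirling's formula this gives
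\[
\sigma_1(|x'|^2\le v)\ge\frac{2v^{j/2}(1-v)^{k/2}}{j\,\mathrm B(j/2,k/2)}\ge c\sqrt{\frac k{jn}}\Big(\frac{nv}j\Big)^{j/2}\Big(\frac{n(1-v)}k\Big)^{k/2}.
\]
Apply this bound to both cylinders. With $d_i=r_i^2-r_0^2$ we obtain
\[
\sigma_{r_1}(A_{j,r_0})\,\sigma_{r_2}(A'_{j,r_0})\ge\frac cn\,\frac{r_0^n\,P}{r_1^nr_2^n},\qquad
P=\Big(r_0^2+\frac{nd_1}k\Big)^{k/2}\Big(r_0^2+\frac{nd_2}j\Big)^{j/2}.
\]
Let $d=d_1+d_2$ and $w=r_0^2+d$, so that $\Theta=r_0\sqrt w/(r_1r_2)$. It remains to choose $k$ with $P\ge\frac{r_1}{2r_2}w^{n/2}$.

If $d=0$, any $k$ will do. Otherwise put $\tau=nd_1/d\in[0,n/2]$, so that $nd_1=\tau d$ and $nd_2=(n-\tau)d$.
\begin{itemize}
\item If $\tau\ge1$, take $k=\lfloor\tau\rfloor$. Then $P\ge w^{n/2}((n-\tau)/j)^{j/2}\ge w^{n/2}/2$. Indeed $(1-1/j)^{j/2}\ge1/2$ for $j\ge2$, while $j=1$ occurs only for $n=2$ and $\tau=1$.
\item If $\tau<1$, take $k=1$. Then $P\ge r_1w^{(n-1)/2}$, and $w\le2r_2^2$.\done
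\end{itemize}

\pf{Theorem \ref{main}}
The middle inequality is trivial. For the last one, assume $\Lambda=\Lambda(\mu)<\infty$ and integrate Lemma \ref{sphere} against $\nu\otimes\nu$ over $\{r_1\le r_2\}$. For fixed $\xi$, the integral of $(r_1/r_2)\Theta^n$ is at most $\mu(B_\xi)$ on $\{r_1\le\xi\}$ and at most $\Lambda\mu(B_\xi)$ on $\{r_1>\xi\}$. The region $\{r_2\le r_1\}$ is handled by exchanging $K$ and $L$. By (\ref{eq:xi}),
\[
\mu(K)\mu(L)\le2\big(1+50n^{5/2}(1+\Lambda)\big)\,\mu(K\cap L).
\]

For the first inequality, assume $\cyl(\mu)>0$. By Lemma \ref{cylinder}, for each $r_0$,
\[
\iint_{r_0<r_1\le r_2}\frac{r_1}{r_2}\,\Theta^n\,d\nu\,d\nu\le Cn\sum_{j=1}^{n-1}\mu(A_{j,r_0})\mu(A'_{j,r_0})\le\frac{Cn^2}{\cyl(\mu)}\,\mu(B_{r_0}).
\]
Hence $\Lambda\le Cn^2/\cyl(\mu)$. Since $\cyl(\mu)\le1$, the theorem follows.
\done

\section{The Three-Point Inequality}

In this section and the next, $\phi$ is a fixed potential, $\mu=\mu_n$, and $n$ is large. Constants and error terms may depend on $\phi$, but never on $K$ or $L$.

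The law of $q=|x|^2$ under $\mu$ is $Z^{-1}e^{-nI(q)/2}dq/q$, with $Z=e^{o(n)}$. It concentrates exponentially at $q=1$. Put $N(q)=\mu(B_{\sqrt q})$. For fixed $q\in(0,1]$,
\begin{equation}\label{eq:N}
N(q)=e^{-nI(q)/2+o(n)}.
\end{equation}
The upper bound holds because $I$ decreases on $(0,1]$ and $\int_0^1e^{-I(q)}dq/q<\infty$. The lower bound follows by integrating over $[(1-1/n)q,q]$. It is \emph{uniform} in $q\in(0,1]$, since $\phi$ is uniformly continuous on $[0,1]$.

For $0<q_0\le q_1\le q_2\le1$ and $r_i=\sqrt{q_i}$, the definitions give
\begin{equation}\label{eq:id}
\Theta(r_0;r_1,r_2)^2\,e^{-I(q_1)-I(q_2)}=e^{-I(q_0)-D(q_0,q_1,q_2)}.
\end{equation}
For $0<u\le1$, let $\Delta(u)$ be the infimum of $D$ over $q_2\le u$. It is attained, because $e^{-D}\le Cq_2$.

\begin{lem}\label{inner}
For fixed $u\in(0,1]$ and all symmetric convex sets $K,L$,
\[
\mu(K\cap B_{\sqrt u})\,\mu(L\cap B_{\sqrt u})\le e^{-n\Delta(u)/2+o(n)}\mu(K\cap L).
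\]
\end{lem}

\pf{Lemma \ref{inner}}
Since $I(u)=D(u,u,u)\ge\Delta(u)$, we have $N(u)\le e^{-n\Delta(u)/2+o(n)}$. Integrate Lemma \ref{sphere} over $q_1\le q_2\le u$. The first term contributes at most $N(u)\mu(K\cap L)$.

For the second term, fix $q_0=\xi^2$. The integral of $(r_1/r_2)\Theta^n$ over $\{q_1\le q_0\}$ is at most $N(q_0)N(u)$. By (\ref{eq:id}), the rest of this integral, which is present only if $q_0<u$, equals
\[
Z^{-2}e^{-nI(q_0)/2}\iint_{q_0<q_1\le q_2\le u}\sqrt{\frac{q_1}{q_2}}\;e^{-nD/2}\,\frac{dq_1\,dq_2}{q_1q_2}.
\]
Here $e^{-nD/2}\le Cq_2\,e^{-(n-2)\Delta(u)/2}$. By the uniform lower bound in (\ref{eq:N}), the expression is therefore at most $e^{-n\Delta(u)/2+o(n)}N(q_0)$. Finally $\E N(\xi^2)=\mu(K\cap L)$ by (\ref{eq:xi}). The region $q_2\le q_1\le u$ is symmetric.
\done

\pf{Theorem \ref{three}, part 1}
By (\ref{eq:mono}) and (\ref{eq:N}), $\mu(K)\le e^{o(n)}\mu(K\cap B_1)$. So Lemma \ref{inner} gives $\cor(\mu)\ge e^{n\Delta(1)/2-o(n)}$.

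Conversely, fix $0<q_0\le q_1\le q_2\le1$, and let $A,A'$ be the cylinders of Lemma \ref{cylinder}. Then
\[
\mu(A\cap A')\le N(q_0),\qquad\mu(A)\ge N(q_1)\sigma_{r_1}(A),\qquad\mu(A')\ge N(q_2)\sigma_{r_2}(A').
\]
By (\ref{eq:N}) and (\ref{eq:id}), $\cor(\mu)\le e^{nD(q_0,q_1,q_2)/2+o(n)}$. As $D$ is continuous, the restriction $q_0>0$ does not change its infimum.
\done

\section{The Exact Inequality}

Assume (S) and (R). Note that $\phi'(1)=1$, $\phi''(1)<0$, and $\phi'(q)\ge1/q$ for $q\ge1$. Choose $\delta\in(0,1/4)$ so small that $\phi''<0$ on $J=[1-3\delta,\infty)$ and
\begin{equation}\label{eq:s0}
\phi'\ge s_0:=\phi'(1-\delta)>1\quad\text{on }(0,1-\delta].
\end{equation}
This is possible by (S). The bounds (R) then hold on $J$. Put $u=1-\delta/2$ and $g(q)=e^{-n\phi(q)/2}$. Let $\gamma_s$ be the Gaussian probability measure with density proportional to $e^{-ns|x|^2/2}$.

\subsection{Splitting the Measure}

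\begin{lem}\label{split}
There are radial measures $\alpha,\omega$ such that the density of $\mu$ is $1+O(n^{-2})$ times that of $\alpha+\omega$, uniformly on $\R^n$, and:
\begin{itemize}
\item $\alpha=\int\gamma_s\,d\pi(s)$, where $\pi$ is an atomless probability measure on $(0,s_0]$. Its quantiles $s_-,s_+$ of orders $1/3,2/3$ tend to $1$ and satisfy $s_+-s_-\ge c/\sqrt n$.
\item $\omega$ is carried by $B_{\sqrt u}$, and $d\omega/d\gamma_{s_0}$ is radially non-increasing.
\end{itemize}
\end{lem}

\pf{Lemma \ref{split}}
\emph{First step: a mixture of tangent exponentials.}
For $t\in J$ let $\ell_t(q)=\phi(t)+\phi'(t)(q-t)$ and $w(t)=\sqrt{n|\phi''(t)|/(4\pi)}$. For $q\ge q_*:=1-2\delta$ write
\[
T(t,q)=\ell_t(q)-\phi(q)=\int_q^t|\phi''(z)|(z-q)\,dz.
\]
Substitute $t=q(1+v)$ and put $\lambda(q)=nq^2|\phi''(q)|/2\ge cn$. With $f_q(v)=\phi''(q(1+v))/\phi''(q)$,
\[
\frac n2T=\lambda(q)\int_0^vzf_q(z)\,dz,\qquad w(t)\,dt=\sqrt{\frac{\lambda(q)f_q(v)}{2\pi}}\,dv.
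\]
By (R), on $|v|\le\delta$ the function $f_q$ is bounded away from $0$ and is bounded with all its derivatives, uniformly in $q$.

Fix $\eps\in(0,\delta]$. On $|t-q|\ge\eps q$ we have $T\ge c_\eps>0$ and $w(t)\le C\sqrt n\,t|\phi''(t)|\le C_\eps\sqrt n\,|\partial_tT|$. Hence
\begin{equation}\label{eq:tail}
\int_{t\in J,\ |t-q|\ge\eps q}e^{-nT/2}w(t)\,dt=O(e^{-c_\eps n/2}).
\end{equation}

Call a smooth function $b$ on $J$ a symbol if $t^ib^{(i)}(t)$ is bounded for every $i\ge0$. For a symbol $b$, Laplace's method gives, uniformly in $q\ge q_*$,
\[
\int_Je^{-nT/2}w\,b\,dt=b(q)+O(n^{-1}),\qquad\int_Je^{-nT/2}w\,dt=1+\frac{b_1(q)}n+O(n^{-2}).
\]
Here $b_1$ is $n/\lambda(q)$ times a polynomial in $f_q'(0)$ and $f_q''(0)$. It does not depend on $n$, and it is a symbol by (R). So the positive weight $w_n=(1-b_1/n)w$ satisfies
\begin{equation}\label{eq:mix}
\int_Je^{-n\ell_t(q)/2}w_n(t)\,dt=(1+O(n^{-2}))\,g(q)\qquad(q\ge q_*).
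\end{equation}

\emph{Second step: the two measures.}
For $q\ge0$, let $g^-(q)$ and $g^+(q)$ be the parts of the integral in (\ref{eq:mix}) with $t<1-\delta$ and $t\ge1-\delta$. The slopes $\phi'(t)$ are at least $s_0$ in the first part and at most $s_0$ in the second. Define
\[
h=\frac{g^-(q_*)}{g(q_*)}\,g\ \text{ on }[0,q_*],\qquad h=g^-\ \text{ on }(q_*,u],\qquad h=0\ \text{ on }(u,\infty).
\]
By (\ref{eq:s0}), $h(q)e^{ns_0q/2}$ is non-increasing, and $g^+/g$ is non-decreasing on $[0,q_*]$. By (\ref{eq:tail}), $g^+/g$ is exponentially small at $q_*$, and $g^-/g$ is exponentially small on $[u,\infty)$. Thus $g^++h=(1+O(n^{-2}))g$ on $[0,\infty)$.

Let $\alpha$ and $\omega$ have the densities $g^+(|x|^2)$ and $h(|x|^2)$, both divided by $\int g^+(|x|^2)\,dx$. The mass of $\omega$ is exponentially small, so $\mu=(1+O(n^{-2}))(\alpha+\omega)$.

\emph{Third step: the spread of the mixture.}
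The measure $\alpha$ is a mixture of the $\gamma_s$ with $s=\phi'(t)$. Since $\alpha\le2\mu$, the radius concentrates at $1$ under $\alpha$. So the mixing measure converges weakly to the point mass at $s=1$. In the variable $t$, its density is proportional to $w_n(t)e^{-nH(t)/2}$, where
\[
H(t)=\phi(t)-t\phi'(t)+\log\phi'(t),\qquad H'(t)=\frac{t\,|\phi''(t)|\,I'(t)}{\phi'(t)}.
\]
Thus $H(1)\le H(t)\le H(1)+C(t-1)^2$ near $t=1$, and the normalised density is at most $C\sqrt n$ there. As $\phi''(1)\ne0$, the statement about the quantiles follows.
\done

\subsection{A Margin of Order $1/n$}

We use the dilation inequality of Lov\'asz and Simonovits \cite{ls}, in the form given in \cite{guedon}. If $\gamma$ is a log-concave probability measure, $K$ is a symmetric convex set and $t\ge1$, then
\[
1-\gamma(tK)\le(1-\gamma(K))^{(t+1)/2}.
\]
Let $K$ be bounded, $k_s=\gamma_s(K)$, $s>s'$ and $t=\sqrt{s/s'}$. By Bernoulli's inequality, $\frac{k_s}{1-k_s}\ge\frac{t+1}2\,\frac{k_{s'}}{1-k_{s'}}$. This rearranges to
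\begin{equation}\label{eq:dil}
k_s-k_{s'}\ge\frac{t-1}{t+1}\,k_s(1-k_{s'}).
\end{equation}

\begin{lem}\label{margin}
There is $c>0$ such that, with $\eps=c/n$, all bounded symmetric convex sets $K,L$ satisfy
\begin{align}
\alpha(K\cap L)&\ge ab+\eps\,a(1-a)\,b(1-b),\label{eq:m1}\\
\omega(K\cap L)&\ge\big(a+\eps\,a(1-a)\big)\,\omega(L),\label{eq:m2}
\end{align}
where $a=\alpha(K)$ and $b=\alpha(L)$.
\end{lem}

\pf{Lemma \ref{margin}}
Put $l_s=\gamma_s(L)$. Both $k_s$ and $l_s$ increase with $s$. Royen's theorem and (\ref{eq:dil}) give
\begin{align*}
\alpha(K\cap L)-ab&\ge\iint_{s>s'}(k_s-k_{s'})(l_s-l_{s'})\,d\pi\,d\pi\\
&\ge\frac cn\int_{s\ge s_+}k_sl_s\,d\pi\int_{s\le s_-}(1-k_s)(1-l_s)\,d\pi.
\end{align*}
By monotonicity and Chebyshev's inequality, the last two integrals are at least $ab/3$ and $(1-a)(1-b)/3$. This proves (\ref{eq:m1}).

The measure $\omega$ is a mixture of restrictions of $\gamma_{s_0}$ to centred balls. Royen's theorem for $K$ and $L\cap B_r$ therefore gives $\omega(K\cap L)\ge k_{s_0}\omega(L)$. Since $s_-\to1<s_0$, inequality (\ref{eq:dil}) yields
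\[
k_{s_0}-a\ge\int_{s\le s_-}(k_{s_0}-k_s)\,d\pi\ge c\,k_{s_0}(1-a)\ge c\,a(1-a).
\]
This proves (\ref{eq:m2}).
\done

\subsection{End of the Proof of Theorem \ref{three}}

\pf{Theorem \ref{three}, part 3}
We may assume that $K,L$ are bounded and that neither contains the other. For a finite measure $m$ with positive density, put
\[
Q(m)=\frac{m(K\cap L)\,m(K^c\cap L^c)}{m(L\setminus K)\,m(K\setminus L)}.
\]
The inequality $\mu(K\cap L)\ge\mu(K)\mu(L)$ is equivalent to $Q(\mu)\ge1$. Take $m=\alpha+\omega$. Then $Q(\mu)=(1+O(n^{-2}))Q(m)$, so it suffices to prove $Q(m)\ge1+\eps/2$. Keep the notation of Lemma \ref{margin}, and order the two sets so that $z:=\omega(K)/a\le\omega(L)/b$.

\emph{First case: $z\ge n^{-2}$.} By (S), $\Delta(u)>0$. Since $\omega\le2\mu$ is carried by $B_{\sqrt u}$, Lemma \ref{inner} gives
\[
m(K)m(L)\le(1+n^2)^2\,\omega(K)\omega(L)\le\tfrac12m(K\cap L).
\]
Lemma \ref{margin}, used for both orderings of the pair, gives
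\[
m(L\setminus K)\le(1-a)m(L),\quad m(K\setminus L)\le(1-b)m(K),\quad m(K^c\cap L^c)\ge(1-a)(1-b).
\]
Hence $Q(m)\ge2$.

\emph{Second case: $z<n^{-2}$.} We use the following elementary fact. If $v\ge0$ and $1>p\ge a+v\,a(1-a)$, then $\frac p{1-p}\ge\frac a{1-a}(1+v)$.

Adding (\ref{eq:m1}) and (\ref{eq:m2}) gives $m(K\cap L)\ge\big(a+\eps(1-b)a(1-a)\big)m(L)$. So
\[
\frac{m(K\cap L)}{m(L\setminus K)}\ge\frac a{1-a}\big(1+\eps(1-b)\big).
\]
Next, (\ref{eq:m1}) is equivalent to $\alpha(K^c\cap L^c)\ge\big(1-a+\eps b\,a(1-a)\big)\alpha(L^c)$. Also $\omega(K\setminus L)\le(1-b)az$, by (\ref{eq:m2}) with the sets exchanged. Therefore
\[
\frac{m(K\setminus L)}{m(K^c\cap L^c)}\le\frac{\alpha(K\setminus L)}{\alpha(K^c\cap L^c)}+\frac{\omega(K\setminus L)}{(1-a)(1-b)}\le\frac a{1-a}\Big(\frac1{1+\eps b}+z\Big).
\]
Dividing the two estimates gives $Q(m)\ge(1+\eps)/(1+2n^{-2})\ge1+\eps/2$.
\done

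\pf{Theorem \ref{three}, part 2}
Now assume only (S), which implies $\phi''(1)<0$. Choose $q^*>1$ with $I'(q^*)>0$ and $\phi''<0$ on $[1,q^*]$. Continue $\phi'$ smoothly beyond $q^*$ so that it has negative derivative, stays above $1/q$, and equals $q^{-1/2}$ for large $q$. The resulting potential satisfies (S) and (R). By part 3, its measure $\hat\mu$ has the correlation property for large $n$.

The measures $\mu$ and $\hat\mu$ have the same conditional law on $B=B_{\sqrt{q^*}}$. By (\ref{eq:mono}), $\mu(B)\mu(K\mid B)\le\mu(K)\le\mu(K\mid B)$ for every symmetric convex set $K$, and likewise for $\hat\mu$. It follows that $\cor(\mu)\ge\mu(B)\hat\mu(B)^2\ge1-e^{-cn}$.
\done

\section{Proof of Theorem \ref{counter}}

Here $n$ is fixed, and constants may depend on it. Write $\Cov_\mu(A,A')=\mu(A\cap A')-\mu(A)\mu(A')$. The \emph{$\mu$-ratio} of a pair is $\mu(A\cap A')/(\mu(A)\mu(A'))$. Both examples are obtained by adding a wide Gaussian measure to a compactly supported one; compare the convexity property in \cite{lp}.

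\begin{lem}\label{far}
Let $0<p<p'\le1$, and choose $\eps\in(0,1)$ with $(1-p)(1-\eps)^2\ge1-p'$. Let $\varrho,\gamma$ be probability measures and $\mu=p\varrho+(1-p)\gamma$. Suppose that $\varrho(A\cap A')\ge p'\varrho(A)\varrho(A')$ and $\Cov_\gamma(A,A')\ge0$. Suppose also that each $X\in\{A,A'\}$ satisfies $\varrho(X)=1$ or $\gamma(X)\le\eps\varrho(X)$. Then $\Cov_\mu(A,A')\ge0$.
\end{lem}

\pf{Lemma \ref{far}}
We have
\[
\Cov_\mu=p\,\Cov_\varrho+(1-p)\Cov_\gamma+p(1-p)\big(\varrho(A)-\gamma(A)\big)\big(\varrho(A')-\gamma(A')\big).
\]
If one set has full $\varrho$-measure, then $\Cov_\varrho=0$ and every term is non-negative. Otherwise the last term is at least $p(1-p')\varrho(A)\varrho(A')\ge-p\,\Cov_\varrho$.
\done

We shall take $\gamma=N(0,R^2\,\mathrm{Id})$ with $R$ large. Suppose that $\varrho$ has compact support and that some pair of symmetric convex sets has $\varrho$-ratio less than $p$. Intersect both sets with a ball containing the support. As $R\to\infty$, their $\mu$-ratio tends to their $\varrho$-ratio divided by $p$. Hence $\cor(\mu)<1$ for large $R$.

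\pf{Theorem \ref{counter}, part 1}
For $x'\in\R^j$, define $a_j$ by $\sigma_1(|x'|\le a_j)=1/2$. Then $a_1<\dots<a_{n-1}$ and $a_j^2+a_{n-j}^2=1$. Let $P_j=\{|x'|\le a_j,\ |x''|\le a_{n-j}\}$. Put $r=a_{n-1}$ and fix $r'\in(a_1,a_2)$.

We have $\sigma_{r'}(P_j)=1$ for $2\le j\le n-2$. The sets $P_1$ and $P_{n-1}$ are congruent, and $\sigma_{r'}(P_1)<1$. So for a large constant $M$, the measure $\tau=\sigma_r+M\sigma_{r'}$ satisfies
\[
\min_j\tau(P_j)=\tau(P_1)=\tau(|x_1|\le a_1)=:\tau_0.
\]

\emph{A better pair.} For small $\delta>0$ let $a^2=a_1^2+\delta$ and $b^2=1-a^2=r^2-\delta$. Choose $t<1$ so that $K=\{|x_1|\le a,\ |x_2|\le t\}$ has $\sigma_1(K)=1/2$. Then $t\to1$ as $\delta\to0$. Let $L$ be the closed convex hull of $\mathbb S^{n-1}\setminus K$. Since the ball is strictly convex, $\sigma_1(L)=1/2$ and $\sigma_1(K\cap L)=0$.

Let $v$ be a unit vector with $v_1=0$ and $|v_2|\le r/2$. On the unit sphere, $|x_1|>a$ implies $\langle x,v\rangle\le b$. Likewise $|x_2|>t$ implies $\langle x,v\rangle\le r/2+\sqrt{1-t^2}\le b$, for small $\delta$. So $L\subset\{\langle x,v\rangle\le b\}$.

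Consequently $L$ misses every point $(x_1,x'')$ of norm $r$ with $x_1^2<\delta$ and $|x_2|\le r|x''|/2$. Because $n\ge3$, these points have $\sigma_r$-measure at least $c\sqrt\delta$. Hence
\[
\tau_1:=\tau(K\cap L)\le\tau(|x_1|\le a)-c\sqrt\delta\le\tau_0+C\delta-c\sqrt\delta.
\]
Fix $\delta$ with $\tau_1<\tau_0$, and fix $\tau_2\in(\tau_1,\tau_0)$.

\emph{The measure.} Let $\varrho$ be the normalisation of $\sigma_1+\eta^2\sigma_0+\eta^3\tau$. The $\varrho$-ratio of $(K,L)$ is $4\eta^2(1+\eta\tau_1+O(\eta^2))$. We claim that for small $\eta$ every pair of complementary cylinders has $\varrho$-ratio at least $p'=4\eta^2(1+\eta\tau_2)$.

Suppose that pairs $(A,A')$, with a fixed $j$, violate this along a sequence $\eta\to0$. Write $k=\sigma_1(A)$ and $l=\sigma_1(A')$. Then
\[
\eta^{-2}(k+l-1)_++1+\eta\,\tau(A\cap A')\le(1+\eta\tau_2)\big(4kl+O(\eta^2)\big).
\]
This forces $k+l\le1+O(\eta^2)$, hence $4kl\le1+O(\eta^2)$, and so $\limsup\tau(A\cap A')\le\tau_2$. It also forces $4kl\ge1-O(\eta)$, so $k,l\to1/2$. The radii of the cylinders then tend to $a_j$ and $a_{n-j}$. As $|x'|$ and $|x''|$ have no atoms under $\tau$, we get $\tau(A\cap A')\to\tau(P_j)\ge\tau_0$. This contradiction proves the claim.

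Fix a small $\eta$, and take $p$ between the $\varrho$-ratio of $(K,L)$ and $p'$. Complementary cylinders are independent under $\gamma$. A cylinder of radius at least $1$ has full $\varrho$-measure. Any other cylinder has $\gamma$-measure $O(1/R)$ and $\varrho$-measure at least $\varrho(\{0\})$. For large $R$, Lemma \ref{far} gives $\cyl(\mu)=1$, while $\cor(\mu)<1$.
\done

\pf{Theorem \ref{counter}, part 2}
The measure $\bar\mu$ is the law of $(x_1,\pm|x''|)$ with an independent random sign, so it depends affinely on $\mu$. Let $\varrho$ have density proportional to a continuous, radial, log-concave function $f$ with $1_{B_1}\le f\le1_{B_{1+\delta}}$, where $0<\delta<1$.

Let $S_1=\{|y|<b\}$ with $b\le1+\delta$, and let $S_2$ be a symmetric strip. The function $y\mapsto\int1_{S_2}f\,dx$ is even and log-concave, hence non-increasing in $|y|$. Therefore
\[
\bar\varrho(S_1\cap S_2)\ge\Big(\frac b{1+\delta}\Big)^{n-1}\bar\varrho(S_2).
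\]
Also $\bar\varrho(S_1)\le(1+\delta)\kappa_1\kappa_{n-1}b^{n-1}/\kappa_n$. So the $\bar\varrho$-ratio of $(S_1,S_2)$ is at least
\[
p'=(1+\delta)^{-n}\frac{\kappa_n}{\kappa_1\kappa_{n-1}}<1.
\]
This bound is trivial for $b>1+\delta$.

On the other hand, take complementary cylinders with $j=2$ and let both radii tend to $0$. Their $\varrho$-ratio tends to
\[
\frac{\int_{\R^n}f}{\int_{\R^2}f\int_{\R^{n-2}}f}\le(1+\delta)^n\frac{\kappa_n}{\kappa_2\kappa_{n-2}}.
\]
The sequence $\kappa_j$ is strictly log-concave, so $\kappa_2\kappa_{n-2}>\kappa_1\kappa_{n-1}$ for $n\ge4$. For small $\delta$ we can thus choose $p$ between this limit and $p'$. Then $\cor(\mu)<1$ for large $R$.

It remains to apply Lemma \ref{far} to $\bar\varrho$ and $\bar\gamma$. Under $\bar\gamma$ the coordinates are independent, and the probability of $S_2$ given $y$ is non-increasing in $|y|$. Hence $\Cov_{\bar\gamma}(S_1,S_2)\ge0$, as in \cite[Lemma 7.1]{mem}.

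A strip of half-width $h\ge2$ has full $\bar\varrho$-measure. Consider a strip $S$ of half-width $h<2$ which makes an angle $\theta$ with the $x$-axis. Integration in coordinates along and across $S$ gives, for $R\ge1$,
\[
\bar\varrho(S)\ge c\,h\,(|\sin\theta|+h|\cos\theta|)^{n-2},\qquad\bar\gamma(S)\le\frac CR\,h\,(|\sin\theta|+h|\cos\theta|)^{n-2}.
\]
The hypotheses of Lemma \ref{far} therefore hold for large $R$.
\done

\section{Epilogue}

\subsection{Examples}

The density proportional to $e^{-|x|^p}$ corresponds, after scaling, to $\phi(q)=\frac2p(q^{p/2}-1)$. For $p\le2$ it is a Gaussian mixture. For $p>2$ the minimum of $D$ is attained at $q_0=0$, $q_1=q_2=2^{-2/p}$, and Theorem \ref{three} gives
\[
\cor(\mu_n)=2^{-(1/2-1/p)n+o(n)}.
\]

Every potential with $\phi''<0$ satisfies (S). Indeed $D\ge I(q_1+q_2-q_0)\ge0$, where the first inequality is strict if $q_0<q_1$, and $D=I(q_2)$ if $q_0=q_1$.

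Condition (S) also survives small smooth perturbations, in the $C^1$ norm, supported in a given compact subset of $(0,1)$. When $q_2$ stays away from $1$, this follows from $\Delta(u)>0$. When $q_2$ is close to $1$, it follows from
\[
D\ge I(q_2)+\int_{q_0}^{q_1}\Big(\phi'(q)-\frac1{q_2}\Big)dq.
\]
Adding a small, rapidly oscillating bump to $2(\sqrt q-1)$ therefore gives a non-concave potential whose measures have the correlation property in all large dimensions.

\subsection{What Remains Open}

The exponent $9/2$ has not been optimised. Theorem \ref{counter} rules out the factor $1$, but not a universal constant. Is $\cyl(\mu)\le C\,\cor(\mu)$ for all radial $\mu$ and all $n$? Any such bound, even with a factor $e^{o(n)}$, implies the Gaussian correlation inequality by the tensorisation argument of \cite{ssz}. Our proof uses that inequality and does not give a new proof of it.

Theorem \ref{three} does not decide the exact correlation property when $D\ge0$ but (S) fails. Nor do we claim that (R) is necessary. By part 2, under (S) the tail can affect $\cor(\mu_n)$ only by an exponentially small amount. We have not determined for which tails this amount is zero.

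\end{document}
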